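# When the order 2γ of the Zhang–Wang trust region method survives perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trust region method of Zhang and Wang for $m$ equations in $n$ unknowns uses the radius $\|F(x_k)\|^\gamma$, $1/2<\gamma<1$, and has order at least $2\gamma$ under the local error bound condition. We determine for which $m$ and $n$ a small perturbation of the system can always improve this order. The steps are exact, and perturbations are taken among smooth systems that satisfy the error bound with a given Jacobian rank at the solutions. There is a nonempty $C^3$-open set of such systems, each having runs of exact order $2\gamma$, if and only if $2\le m\le 2n-2$. If $m\ge 2n-1$, multiplication by almost any affine matrix function near the identity makes every run that converges to a solution quadratic. We also show that, for square systems with generic second derivatives, the worst-case exponent of a single step is $2\gamma$ whenever the rank exceeds the Radon–Hurwitz number of the (positive) corank.

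**Key words:** Nonlinear equation system, Trust region method, Local error bound, Order of convergence, Lower bound

## 1 Introduction

This paper concerns the system
$$F(x)=0,\tag{1.1}$$
where $F:\Omega\to R^m$ is a $C^\infty$ map on a bounded open set $\Omega\subset R^n$. We write $X^*$ for the solution set, $\|\cdot\|$ for the 2-norm, $A^+$ for the Moore–Penrose inverse, and $e_i$ for the coordinate vectors of any Euclidean space.

**Definition 1.1.** *For $r\ge1$, the class $\mathcal E_r(\Omega)$ consists of the $C^\infty$ maps $F$ with finite $C^3$ norm and $X^*\neq\emptyset$ such that, at every $x^*\in X^*$, the Jacobian has rank $r$ and the local error bound holds: for some $\kappa>0$,*
$$\kappa\,\mathrm{dist}(x,X^*)\le\|F(x)\|\quad\text{for all }x\text{ near }x^*.\tag{1.2}$$
*The class carries the $C^3$ topology.*

Under (1.2), the Levenberg–Marquardt method of Yamashita and Fukushima [12] is quadratically convergent. Zhang and Wang [14] showed that the Gauss–Newton trust region method with radius $\|F(x_k)\|^\gamma$ has order at least $2\gamma$, which is less than 2. Fan [3] analyzed a related method and reported an example of Y.-X. Yuan showing that its rate need not be quadratic. Fan and Pan [4] obtained quadratic convergence by regularizing the subproblem. Quadratic convergence is also known for Newton's method when the Jacobian has constant rank [11] or is truncated to the rank at the solution [13]. For the Newton model in minimization, Rebjock and Boumal [8] explain how negative eigenvalues spoil exact trust region steps near nonisolated minima. The Gauss–Newton model has no negative eigenvalues.

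A particular slow example leaves open whether the loss of order is an accident that a small perturbation removes. To our knowledge this question has not been studied.

**Definition 1.2.** *A run $\{x_k\}$ has exact order $2\gamma$ if it is infinite, converges to a solution, and $\|F(x_{k+1})\|/\|F(x_k)\|^{2\gamma}$ stays between two positive constants. The order $2\gamma$ is persistent for $(m,n)$ if some $\mathcal E_r(\Omega)$ has a nonempty open subset in which every system has such a run.*

Our main result is that, for exact steps and fixed $\gamma\in(1/2,1)$,
$$\text{the order }2\gamma\text{ is persistent for }(m,n)\iff 2\le m\le 2n-2.\tag{1.3}$$
In this range, which includes all square systems with $n\geq2$, no genericity assumption can raise the exponent in Theorem 3.1 of [14]. Along the slow runs that we construct, the Jacobian has full rank, every subproblem has a unique solution, and no step is rejected. We bound the dimension of the set of their starting points from below, but do not claim that this set has positive measure.

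The threshold is that of Whitney's immersion theorem. For $r=1$, the map $x\mapsto\mathrm{range}\,F'(x)$ sends the $(n-1)$-manifold $X^*$ to a projective space of dimension $m-1$. Such a map is generically an immersion if $m\ge2n-1$ [9]. Otherwise it can have stable singularities, such as folds and Whitney umbrellas [10], and we construct runs that converge to them.

Section 2 recalls the algorithm and estimates its steps. Sections 3 and 4 prove the two halves of (1.3). Section 5 treats a single step, and Section 6 concludes.

## 2 Algorithm model and step estimates

We fix $\gamma\in(1/2,1)$ and $c,\eta\in(0,1)$, and set the stopping tolerance of [14] to zero. At the current point $x$, write $F=F(x)$ and $J=F'(x)$.

**Algorithm 2.1** ([14]).

Step 1. If $J^TF=0$, stop. Otherwise set $p=0$.

Step 2. Let $d$ be the least norm solution of
$$\min\ \|F+Jd\|\quad\text{s.t.}\quad\|d\|\le c^p\|F\|^\gamma.\tag{2.1}$$

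Step 3. If $x+d\in\Omega$ and $\|F\|^2-\|F(x+d)\|^2\ge\eta(\|F\|^2-\|F+Jd\|^2)$, replace $x$ by $x+d$ and go to Step 1. Otherwise increase $p$ by one and go to Step 2.

The test in Step 3 is certainly passed if
$$\|F(x+d)\|^2\le(1-\eta)\|F\|^2.\tag{2.2}$$
Put $\Delta=\|F\|^\gamma$ and $d^G=-J^+F$, and call the solution for $p=0$ the *trial step*. If $\|d^G\|\le\Delta$, the trial step is $d^G$. Otherwise (2.1) has a unique solution, which has norm $\Delta$, equals $-(J^TJ+\lambda I)^{-1}J^TF$ for some $\lambda>0$, and by uniqueness varies continuously with $x$.

For $F\in\mathcal E_r(\Omega)$ let
$$\ell=n-r,\qquad q=m-r,\qquad\mu=\min\{\ell,q\},\qquad N=|m-n|+1.$$
Move a given solution to the origin. After orthogonal changes of the unknowns and the equations, which do not affect the algorithm, we have $x=(s,t)\in R^\ell\times R^r$ and $F=(f,g)\in R^r\times R^q$, with $f_s(0)=0$, $f_t(0)$ invertible and $g'(0)=0$. We call such coordinates *adapted*. The first lemma is known; see Behling and Iusem [2].

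**Lemma 2.1.** *Near the origin, $X^*=\{f=0\}$. In particular, $X^*$ is an $\ell$-dimensional manifold.*

*Proof.* Let $f(x)=0$ with $x$ small, and let $\hat x$ be a nearest solution. Since $g'(0)=0$,
$$\kappa\|x-\hat x\|\le\|g(x)-g(\hat x)\|\le\tfrac{\kappa}{2}\|x-\hat x\|.$$
Hence $x=\hat x$. □

With $v=f(x)$, it follows that
$$\varphi(x)=(s,v)\text{ is a local coordinate system},\qquad g=G\circ\varphi,\qquad G(s,0)=0.\tag{2.3}$$
The formulas up to and including Lemma 2.2 use only (2.3). Their constants depend only on $C^3$ bounds for $F$ and $\varphi^{-1}$. Define
$$P=\varphi'(x),\qquad S=G_s(s,v),\qquad h=G_v(s,v)v-G(s,v).$$
Taylor's formula gives
$$S=B_s(v)+O(\|v\|^2),\qquad h=Q_s(v)+O(\|v\|^3),\tag{2.4}$$
where $B_s(v)=G_{sv}(s,0)[\,\cdot\,,v]\in R^{q\times\ell}$ and $Q_s(v)=\frac12G_{vv}(s,0)[v,v]$. With $\bar x=\varphi^{-1}(s,0)$, let $H_s$ be the quadratic map defined by $H_s(\varphi'(\bar x)d)=\frac12f''(\bar x)[d,d]$. The subscripts on $B$, $Q$ and $H$ indicate the base point, not differentiation.

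For a step $d$, define $\xi$ and $w$ by $Pd=(\xi,w-v)$. Thus $\xi$ is the $s$-component of $d$, and
$$F+Jd=(w,\ S\xi-h+G_vw),\qquad J=\begin{pmatrix}I&0\\G_v&I\end{pmatrix}\begin{pmatrix}0&I\\S&0\end{pmatrix}P.\tag{2.5}$$
The step $\bar d=P^{-1}(0,-v)$ has norm $O(\|v\|)$ and satisfies $F+J\bar d=(0,-h)$.

**Lemma 2.2.** *Let $d=d^G$, or let $d$ be the trial step and $\|\bar d\|\le\Delta$. Then*
$$\|w\|\le\|F+Jd\|=O(\|v\|^2)\tag{2.6}$$
*and, if $d$ is small,*
$$f(x+d)=H_s(\xi,-v)+O(\|v\|^2+\|d\|^3).\tag{2.7}$$
*If $S$ has rank $\mu$, then $J$ has full rank and $d^G$ satisfies*

*(a) $\xi=S^+(h-G_vw)$ if $q\ge\ell$;*

*(b) $w=0$, $S\xi=h$ and $\|d^G\|\le\|P^{-1}(S^+h,-v)\|$ if $q\le\ell$.*

*Proof.* Comparison with $\bar d$ gives (2.6). Next,
$$f(x+d)=w+H_s(\xi,w-v)+O(\|v\|\|d\|^2+\|d\|^3),$$
which gives (2.7). The rank statement follows from (2.5). For (a), minimize the residual in (2.5) over $\xi$ with $w$ fixed at its optimal value. In case (b), $d^G$ is the shortest solution of $F+Jd=0$. □

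Let $\mu\ge1$. Partition a $q\times\ell$ matrix $A$ so that its lower right block $A_{22}$ is square of order $\mu-1$, possibly empty. Split vectors of $R^q$ accordingly into an upper and a lower block. The Schur complement
$$\sigma(A)=A_{11}-A_{12}A_{22}^{-1}A_{21}$$
is a column (if $q\ge\ell$) or a row with $N$ entries. If it is nonzero, then $\sigma^+=\sigma^T/\|\sigma\|^2$. At $\mathrm{diag}(0,D)$ with $D$ invertible, the derivative of $\sigma$ is $A\mapsto A_{11}$.

**Lemma 2.3.** *Consider a sequence of systems that satisfy (2.3) on a common neighborhood of $0$ and converge in $C^3$ to a system in adapted coordinates. Take points $x\to0$ and numbers $\alpha>0$ with $\|v\|/\alpha\to1$ and $\alpha=o(\Delta)$. Suppose that*
$$A:=S/\alpha\to\mathrm{diag}(0,D),\qquad h/\alpha^2\to(b,\bar b),$$
*where $D$ is invertible, and that $\sigma=\sigma(A)\ne0$ and $\liminf\|\sigma\|\|\sigma^+b\|>0$. Put $\hat d=\alpha(\sigma^+b,0)\in R^n$. Then $J$ eventually has full rank, and*
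$$d^G=\hat d+o(\|\hat d\|).$$
*Whenever $\|d^G\|>\Delta$, the trial step is $\Delta(\hat d/\|\hat d\|+o(1))$.*

*Proof.* We first show that $A$ has full rank and
$$A^+=\mathrm{diag}(\sigma^+,0)+o(1/\|\sigma\|).\tag{2.8}$$
By transposition we may take $q\ge\ell$. The vector $u=(1,-A_{22}^{-1}A_{21})$ tends to $e_1$, and $Au=(\sigma,0)$. For $U=[u/\|\sigma\|,e_2,\dots,e_\ell]$ we get $AU=\mathrm{diag}(\sigma/\|\sigma\|,D)+o(1)$. These matrices are uniformly injective, so
$$A^+=U(AU)^+=U\big(\mathrm{diag}(\sigma^T/\|\sigma\|,D^{-1})+o(1)\big).$$
Since $\|\sigma\|U\to\mathrm{diag}(1,0)$, (2.8) follows.

The norm $\|\hat d\|$ is comparable to $\alpha/\|\sigma\|$, so $\alpha=o(\|\hat d\|)$. Since $f_s\to0$, any step with $w=O(\alpha^2)$ equals $(\xi,0)+O(\alpha)+o(\|\xi\|)$. If $q\ge\ell$, the formula for $d^G$ now follows from Lemma 2.2(a), (2.8) and $G_v\to0$. If $q<\ell$, Lemma 2.2(b) gives $\|\xi\|\le(1+o(1))\|S^+h\|$. As $\xi-S^+h$ is orthogonal to $S^+h$, it is $o(\|S^+h\|)$, and (2.8) again gives the formula.

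By (2.5), all singular values of $J$ except the smallest are at least a positive constant times $\alpha$. Also $d^G=J^+J\bar d+J^+(0,h)$. Hence all components of $d^G$ along right singular vectors, except the one for the smallest singular value, are $O(\alpha)$. Passing to $-(J^TJ+\lambda I)^{-1}J^TF$ multiplies each component by a number in $(0,1)$. The result is a positive multiple of $d^G$ plus $O(\alpha)$. Since $\alpha=o(\Delta)$, the last assertion follows. □

## 3 Persistent runs of order 2γ

The construction needs the following restriction on the dimensions.

**Assumption 3.1.** Either (i) $r=1$ and $2\le m\le2n-2$, or (ii) $2\le r\le n/2$ and $n\le m\le2n-r-1$.

In both cases $q\ge1$, $N\le\ell$ and $r\le\ell$. Define $a:R^\ell\to R^q$ by
$$a(s)=\begin{cases}\left(\frac12s_1^2,\ s_1s_2,\dots,s_1s_N,\ s_2,\dots,s_\ell\right),&q\ge\ell,\\[2pt]\left(\frac12s_1^2+\frac14(s_2^2+\dots+s_N^2),\ s_{N+1},\dots,s_\ell\right),&q<\ell.\end{cases}$$
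On $\Omega=\{\|s\|<\frac12,\ \|t\|<1\}$ let $F^0=(f^0,G^0(s,f^0))$, where
$$f^0=t+s_1(s_1,\dots,s_r),\qquad G^0(s,v)=v_1a(s)+s_1Cv+v_1^2b^0.\tag{3.1}$$
For $r=1$ we take $C=0$ and $b^0=-2e_1$. For $r\ge2$ we take
$$Cv=v_2e_1+\sum_{i=2}^rv_ie_{N+i-1},\qquad b^0=-2e_1-e_{N+1}.$$
For example, if $m=n=2$, then $F^0=(v,\frac12s^2v-2v^2)$ with $v=t+s^2$.

We have $\mathrm{dist}(x,X^*)\le\|f^0(x)\|$, and the Jacobian has rank $r$ on $X^*$. So $F^0\in\mathcal E_r(\Omega)$. The coordinates are adapted, and
$$B^0_s(v)=v_1a'(s)+(Cv)e_1^T,\qquad Q_s^0(v)=v_1^2b^0,\qquad H_s^0(\xi,\nu)=\xi_1(\xi_1,\dots,\xi_r),\tag{3.2}$$
with $a'(0)=\mathrm{diag}(0,I)$.

Now let $F=(f,g)\in\mathcal E_r(\Omega)$ be $C^3$-close to $F^0$. By the contraction principle, $f(s,t)=v$ has exactly one solution $t$ in the unit ball whenever $\|s\|<\frac12$ and $\|v\|<\frac14$. In particular, $\{f=0\}$ is a connected $\ell$-manifold. It contains $X^*$, which is nonempty, closed, and an $\ell$-manifold by Lemma 2.1. The two sets therefore coincide, and (2.3) holds on a fixed neighborhood of $0$. There $G$ is $C^3$-close to $G^0$, and $B_s,Q_s,H_s$ are $C^1$-close to (3.2) as functions of $s$.

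We next choose a direction $\omega(s)\in R^r$ that the residual will follow. If $r=1$, put $\omega=1$. If $r\ge2$, determine $u(s)=(1,u_2,\dots,u_\ell)$ by requiring that
$$\text{the lower block of }B_s(H_s(u,0))\,u\text{ is zero.}\tag{3.3}$$
For $F^0$ this block is $(2u_2,\dots,2u_r,u_{r+1},\dots,u_\ell)$. The implicit function theorem therefore gives a solution $u(s)$ that is $C^1$-close to $e_1$ on a fixed ball. Let $\omega(s)$ be $H_s(u(s),0)$ divided by its first component. It too is $C^1$-close to $e_1$.

In both cases define $\theta\in R^N$ and, for $v_1>0$, $\chi\in R^{r-1}$ by
$$\theta=\sigma\big(B_s(\omega(s))\big),\qquad v=v_1\big(\omega(s)+(0,\chi)\big).$$
For $F^0$, the function $\theta$ is linear:
$$\theta^0(s)=(s_1,\dots,s_N)\ \text{ if }q\ge\ell,\qquad\theta^0(s)=(s_1,\tfrac12s_2,\dots,\tfrac12s_N)\ \text{ if }q<\ell.$$
In general $\theta$ is $C^1$-close to $\theta^0$. Hence, with $\hat s=(s_{N+1},\dots,s_\ell)$, the quantities $(v_1,\hat s,\theta,\chi)$ serve as coordinates near the origin on $\{v_1>0\}$.

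For $\alpha>0$ put $\delta=\alpha^\gamma$ and $\tau=\alpha^{1-\gamma}$, so that $\alpha=\delta\tau$. Let
$$W=\{(y,z)\in R^N\times R^{r-1}:\ \|y-e_1\|\le\tfrac12,\ \|z-e_1\|\le\tfrac12\}.$$
Denote by $X(\alpha,\hat s,y,z)$ the point with coordinates $(\alpha,\hat s,\delta y,\tau z)$. When $r=1$, everything involving $z$ or $\chi$ is omitted.

**Lemma 3.1.** *Under Assumption 3.1 there is $\varepsilon>0$, independent of $\gamma$, with the following property. Let $F\in\mathcal E_r(\Omega)$ and $(y,z)\in W$, and suppose that $\|F-F^0\|_{C^3}$, $\|\hat s\|$, $\tau$ and $\delta/\tau$ are at most $\varepsilon$. Then at $x=X(\alpha,\hat s,y,z)$ the Jacobian has full rank and $\|d^G\|>\Delta$. The trial point $x^+=x+d$ lies in the coordinate neighborhood, and*
$$\frac{\|F(x)\|}{\alpha},\ \ \frac{\|d\|}{\delta},\ \ \frac{v_1(x^+)}{\delta^2},\ \ \frac{\|F(x^+)\|}{\|F(x)\|^{2\gamma}}\ \in[\tfrac12,2],\tag{3.4}$$
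$$\Big\|y-\frac{\theta(x^+)}{\delta}-e_1\Big\|\le\frac13,\qquad\Big\|z+\frac{\chi(x^+)}{\tau}-e_1\Big\|\le\frac13.\tag{3.5}$$

*Proof.* It suffices to show that the conclusions eventually hold along any sequence of data for which the four small quantities tend to zero. Along such a sequence,
$$x\to0,\quad P\to I,\quad v/\alpha\to e_1,\quad\|F(x)\|/\alpha\to1,\quad\Delta/\delta\to1,\quad\alpha=o(\delta).$$
By (2.4), $h/\alpha^2\to b^0$ and
$$A=S/\alpha=B_s(\omega(s))+\tau B_s((0,z))+O(\alpha)\to\mathrm{diag}(0,I).\tag{3.6}$$
The upper block of $b^0$ is $b=-2e_1$.

*The leading term of the step.* If $r=1$, then $\sigma(A)=\theta+O(\alpha)=\delta(y+o(1))$. The angle between $y$ and $e_1$ is at most $\pi/6$, so Lemma 2.3 applies. The norm $\|\hat d\|$ is comparable to $\alpha/\delta=\tau$, and $\tau/\Delta\to\infty$.

If $r\ge2$, then $\theta=O(\delta)=o(\tau)$, and (3.2) and (3.6) give $\sigma(A)=\tau(z_1e_1+o(1))$. Lemma 2.3 applies with $\hat d=-\delta(2/z_1+o(1))e_1$, where $2/z_1\ge4/3$.

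In both cases, eventually $J$ has full rank and $\|d^G\|>\Delta$. Moreover
$$d=\begin{cases}-\delta e_1+o(\delta),&q\ge\ell,\\-\delta(y/\|y\|,0)+o(\delta),&q<\ell.\end{cases}\tag{3.7}$$
Recall that $q<\ell$ occurs only for $r=1$. By (2.7) and (3.2),
$$v(x^+)=\xi_1^2e_1+o(\delta^2),\qquad\tfrac34-o(1)\le\xi_1^2/\delta^2\le1+o(1).$$
Since $x^+\to0$ and $\|F(x^+)\|/\|v(x^+)\|\to1$, this proves (3.4).

Next, $y-\theta(x^+)/\delta=-\theta^0(\xi)/\delta+o(1)$. If $q\ge\ell$, this tends to $e_1$. If $q<\ell$, its distance from $e_1$ is at most
$$\big((1-\tfrac{\sqrt3}{2})^2+\tfrac1{16}\big)^{1/2}+o(1)<0.3+o(1).$$
This proves the first inequality in (3.5) and completes the case $r=1$.

*The next term, for $r\ge2$.* Let $R=S\xi-h+G_vw$, which is $O(\alpha^2)$ by (2.6). The optimality condition $J^T(F+Jd)=-\lambda d$, together with (2.5) and (3.7), gives
$$S^TR=\lambda\delta(e_1+o(1)).$$
The first column of $S$ is $o(\alpha)$, so the first component of this equation shows that $\lambda\delta=o(\alpha^3)$. Hence $A^TR=o(\alpha^2)$. By (3.6), the lower block of $R$ is $o(\alpha^2)$. Since $G_vw=o(\alpha^2)$, the lower block of $A\xi-\alpha b^0$ is $o(\alpha)$.

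Write $\xi=\xi_1u(s)+(0,\zeta)$. By (3.3), the lower block of $B_s(\omega(s))\xi$ is $(I+o(1))\zeta$. By (3.2) and (3.7), that of $\tau B_s((0,z))\xi$ is $-\alpha(z,0)+o(\alpha)$. The lower block of $b^0$ is $-e_1$. Therefore
$$\zeta=\alpha(z-e_1,0)+o(\alpha).$$
Expand the quadratic map in (2.7) about $\xi_1(u(s),0)$. Using (3.2), $\alpha/\xi_1=-\tau(1+o(1))$ and $\alpha^2+\delta^3=o(\delta^2\tau)$, we obtain
$$v(x^+)=\xi_1^2\big[H_s(u(s),0)-\tau(0,z-e_1)+o(\tau)\big].$$
Division by the first component yields
$$v(x^+)/v_1(x^+)=\omega(s)-\tau(0,z-e_1)+o(\tau).$$
Finally, $\omega(s+\xi)-\omega(s)=O(\delta)=o(\tau)$. Thus $\chi(x^+)=-\tau(z-e_1)+o(\tau)$, which proves the second inequality in (3.5). □

We now obtain a whole run as a fixed point in a space of sequences. This device is familiar from stable manifold theory [6].

**Theorem 3.1.** *Suppose that Assumption 3.1 holds, and let $F\in\mathcal E_r(\Omega)$ satisfy $\|F-F^0\|_{C^3}\le\varepsilon$. For every $\gamma\in(1/2,1)$ and $c,\eta\in(0,1)$, there is a nonempty set of starting points, of Hausdorff dimension at least $n-r-|m-n|$, from which Algorithm 2.1 generates an infinite sequence converging to a solution $x^*$, with*
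$$\tfrac12\|F(x_k)\|^{2\gamma}\le\|F(x_{k+1})\|\le2\|F(x_k)\|^{2\gamma}\quad\text{for all }k.$$
*The ratio $\|x_{k+1}-x^*\|/\|x_k-x^*\|^{2\gamma}$ also stays between positive constants. Every $F'(x_k)$ has full rank, every subproblem has a unique solution, and no step is rejected.*

*Proof.* Fix $\hat s_0$ with $\|\hat s_0\|<\varepsilon/2$. Fix any $\alpha_0>0$ so small that
$$\max\{\alpha_0^{1-\gamma},\alpha_0^{2\gamma-1},6\alpha_0^\gamma\}\le\varepsilon,\qquad(2\alpha_0^{2\gamma-1})^{1-\gamma}\le\tfrac19,\qquad2(2\alpha_0)^{2\gamma-1}\le\sqrt{1-\eta}.$$
Given an arbitrary sequence $(y_k,z_k)_{k\ge0}$ in $W$, define recursively
$$x_k=X(\alpha_k,\hat s_k,y_k,z_k),\qquad\alpha_{k+1}=v_1(x_k^+),\qquad\hat s_{k+1}=\hat s(x_k^+).$$
By (3.4), $\alpha_{k+1}/\alpha_k\le2\alpha_k^{2\gamma-1}$. Induction then shows that Lemma 3.1 applies at every $k$, and that
$$\delta_{k+1}\le\delta_k/9,\qquad\tau_{k+1}\le\tau_k/9,\qquad\|\hat s_k-\hat s_0\|\le3\delta_0\le\varepsilon/2.\tag{3.8}$$
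Define a new sequence by
$$y_k'=y_k-\frac{\theta(x_k^+)-\delta_{k+1}y_{k+1}}{\delta_k},\qquad z_k'=z_k+\frac{\chi(x_k^+)-\tau_{k+1}z_{k+1}}{\tau_k}.$$
By (3.5) and (3.8), both vectors are within $\frac13+\frac19\cdot\frac32=\frac12$ of $e_1$. We have thus defined a map of the compact convex set $W^{\mathbb N}$ into itself. It is continuous in the product topology, because each component depends continuously on finitely many components. By the Schauder–Tychonoff theorem it has a fixed point.

At the fixed point, $x_k^+$ and $x_{k+1}$ have the same coordinates $(v_1,\hat s,\theta,\chi)$, so they coincide. By (3.4) and the choice of $\alpha_0$, every trial step satisfies (2.2). Hence $\{x_k\}$ is a run of Algorithm 2.1. Lemma 3.1 gives the residual bounds and the assertions on rank and uniqueness.

By (3.4) and (3.8), the run converges to a solution $x^*$, and $\delta_k/4\le\|x_k-x^*\|\le3\delta_k$. Since $\delta_{k+1}/\delta_k^{2\gamma}\in[\frac12,2]$, the assertion on $\|x_k-x^*\|$ follows.

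The pair $(\alpha_0,\hat s_0)$ was arbitrary in a nonempty open subset of $R^{1+\ell-N}$. The image of the set of starting points under the Lipschitz map $x\mapsto(v_1,\hat s)$ contains that subset. The dimension of the set is therefore at least $1+\ell-N=n-r-|m-n|$. □

**Remark.** For $m=n$ the theorem covers every rank $1\le r\le n/2$. For $r=1$ the slow starting points then have dimension at least $n-1$.

## 4 Quadratic convergence

In adapted coordinates at a solution $x^*$, write $B=B_0$. Let $\Pi$ be the orthogonal projector onto $(\mathrm{range}\,F'(x^*))^\perp$. Since $G'(0)=0$,
$$B(F'(x^*)z)\,u=\Pi F''(x^*)[u,z]\qquad\text{for }u\in\ker F'(x^*),\ z\perp\ker F'(x^*).\tag{4.1}$$

**Definition 4.1.** *The solution $x^*$ is normally regular if $B(v)$ has rank $\mu$ for every $v\ne0$.*

This is automatic when $\mu=0$. The matrices (4.1) are standard in the study of Newton's method at singular solutions, where $z$ is usually taken in the kernel [5, 7]. Here $z$ is normal to $X^*$.

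**Lemma 4.1.** *Let $x^*$ be a normally regular solution of $F\in\mathcal E_r(\Omega)$. For all $x\notin X^*$ near $x^*$, the trial step is $d^G$, it is accepted, and $\|F(x+d^G)\|=O(\|F(x)\|^2)$. Every infinite run converging to $x^*$ converges Q-quadratically.*

*Proof.* We claim that $\|d^G\|=O(\|F(x)\|)$. If $\mu=0$, then $F'(x^*)$ has full rank and $J^+$ is bounded. Otherwise (2.4) and compactness of the unit sphere show that $S$ has rank $\mu$ and $\|S^+\|=O(1/\|v\|)$. The claim then follows from Lemma 2.2(a) or (b).

Since $\gamma<1$, the step $d^G$ is feasible. Taylor's formula and (2.6) give the residual estimate, and (2.2) gives acceptance. Along a run converging to $x^*$,
$$\|x_{k+1}-x^*\|\le\sum_{j>k}\|d_j\|=O(\|F(x_{k+1})\|)=O(\|F(x_k)\|^2)=O(\|x_k-x^*\|^2).\qquad\square$$

The next proof adapts the dimension count behind Whitney's theorem [9].

**Theorem 4.1.** *Let $m\ge2n-1$ and $F\in\mathcal E_r(\Omega)$. Put $T(x)=T_0+\sum_{i=1}^nx_iT_i$ with $T_i\in R^{m\times m}$. For almost every $(T_0,\dots,T_n)$ near $(I,0,\dots,0)$, the system $TF$ belongs to $\mathcal E_r(\Omega)$, has the same solutions as $F$, and is normally regular at all of them. Consequently, every infinite run of Algorithm 2.1 for $TF$ that converges to a solution converges Q-quadratically.*

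*Proof.* Since $\Omega$ is bounded, we may restrict $T$ to an open neighborhood $\mathcal T$ of the identity on which $\sup_\Omega\|T(x)-I\|<\frac12$. Multiplication by $T$ then preserves the solutions, the error bound, and the kernel of the Jacobian at each solution. If $r=n$, there is nothing more to prove, so let $r<n$. Note that $q\ge\ell$.

Let $\mathcal M$ be the manifold of triples $(x,u,z)$, where $x\in X^*$ and $u\in\ker F'(x)$, $z\perp\ker F'(x)$ are unit vectors. Then
$$\dim\mathcal M=\ell+(\ell-1)+(r-1)=2n-r-2<q.$$
On $\mathcal M$ we have $(TF)''[u,z]=TF''[u,z]+T'[u]F'z$. By (4.1), normal regularity of $TF$ fails somewhere exactly when
$$\Pi_x\big(F''(x)[u,z]+T(x)^{-1}T'[u]F'(x)z\big)=0\tag{4.2}$$
for some point of $\mathcal M$, where $\Pi_x$ projects onto $(\mathrm{range}\,F'(x))^\perp$.

Locally, (4.2) consists of $q$ smooth equations on $\mathcal M\times\mathcal T$. Adding $\langle u,\,\cdot-x\rangle M$ to $T$ leaves $T(x)$ unchanged and changes $T'[u]$ by the arbitrary matrix $M$. Since $F'(x)z\ne0$, the equations have a surjective derivative. Their zero set is thus a manifold of dimension $\dim\mathcal T+\dim\mathcal M-q<\dim\mathcal T$, and its projection to $\mathcal T$ has measure zero. Lemma 4.1 gives the last assertion. □

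**Theorem 4.2.** *For Algorithm 2.1 with any fixed $\gamma\in(1/2,1)$, the order $2\gamma$ is persistent for $(m,n)$ if and only if $2\le m\le2n-2$.*

*Proof.* If $2\le m\le2n-2$, apply Theorem 3.1 with $r=1$. If $m=1$, every solution is normally regular. If $m\ge2n-1$, Theorem 4.1 shows that systems with only normally regular solutions are dense in every $\mathcal E_r(\Omega)$. By Lemma 4.1, such systems have no run of exact order $2\gamma$. □

**Remark.** A system with fewer than $2n-1$ equations can be padded with equations $0=0$ before it is multiplied by $T$. Thus every system in $\mathcal E_r(\Omega)$ has an equivalent form with $\max\{m,2n-1\}$ equations on which the unmodified algorithm is locally quadratic.

## 5 The exponent of a single step

The analysis in [14] rests on an estimate for one step from an arbitrary point near a solution:
$$\|F(x+d)\|=O(\|F(x)\|^\beta)\quad\text{as }x\to x^*,\tag{5.1}$$
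where $d$ is the trial step and $\beta=2\gamma$. In many dimensions this exponent is optimal for generic second derivatives.

Let $r,\ell,q\ge1$. In adapted coordinates, the first two derivatives of $F$ at $x^*$ determine the triple
$$(B,Q,K)=(B_0,\ Q_0,\ H_0(\cdot,0)).$$
Here $B$ is linear and $Q,K$ are quadratic. Every such triple occurs: take $f=t+K(s)$ and $G=B(v)s+Q(v)$.

**Theorem 5.1.** *There is a proper algebraic subset $Z$ of the space of triples with the following property. Let $x^*$ be a solution of $F\in\mathcal E_r(\Omega)$ whose triple is not in $Z$. If $x^*$ is normally regular, (5.1) holds with $\beta=2$. Otherwise it fails for every $\beta>2\gamma$, even for accepted steps $d=d^G$ in the interior of the trust region.*

*Proof.* The first assertion is Lemma 4.1. Call a triple *singular* if it violates Definition 4.1. For $r=1$ the singular triples form a proper algebraic subset, which we take as $Z$.

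Let $r\ge2$. Call a triple *slow* if there are unit vectors $v^0,v^1$ such that $B(v^0)$ has rank $\mu-1$ and
$$K(u)\ne0,\qquad\text{where }u=E^+Q(v^0),\quad E=\Pi_1B(v^1)\Pi_2.$$
Here $\Pi_1$ and $\Pi_2$ are the orthogonal projectors onto $\ker B(v^0)^T$ and $\ker B(v^0)$.

Every singular triple is a limit of slow ones. To see this, choose $v^0$ with $B(v^0)$ rank deficient, and $v^1\perp v^0$. Small successive changes of $B(v^0)$, $B(v^1)$, $Q(v^0)$ and $K$ achieve rank $\mu-1$, $E\ne0$, $u\ne0$ and $K(u)\ne0$. So the set of singular triples that are not slow has empty interior. It is semialgebraic by the Tarski–Seidenberg theorem, and hence lies in a proper algebraic subset $Z$.

For a slow triple, choose orthonormal bases in which $B(v^0)=\mathrm{diag}(0,D)$. Consider the points with
$$s=0,\qquad v=\alpha(v^0+\tau v^1),\qquad\tau=2\|u\|\alpha^{1-\gamma},\qquad\alpha\downarrow0.$$
By (2.4), $\sigma(S/\alpha)=\tau(E_{11}+o(1))$ and $h/\alpha^2\to Q(v^0)$. Lemma 2.3 gives
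$$d^G=\tfrac12\alpha^\gamma\big((u/\|u\|,0)+o(1)\big).$$
Since $\|F(x)\|/\alpha\to1$, this step is eventually interior. By (2.7),
$$\frac{\|F(x+d^G)\|}{\|F(x)\|^{2\gamma}}\to\frac{\|K(u)\|}{4\|u\|^2}>0,$$
and the step is accepted by (2.2). □

Write $\ell=2^{4i+j}\ell'$ with $\ell'$ odd and $0\le j\le3$. The Radon–Hurwitz number is $\rho(\ell)=8i+2^j$. By [1], there exist $r$ real $\ell\times\ell$ matrices all of whose nontrivial linear combinations are invertible if and only if $r\le\rho(\ell)$. Since normal regularity is an open condition on $B$, we obtain the following.

**Corollary 5.1.** *Let $m=n$ and $1\le r<n$. If $r>\rho(n-r)$, then $2\gamma$ is the largest exponent in (5.1) at every solution whose triple lies outside $Z$. This includes all cases with $n-r$ odd and $r\ge2$. If $r\le\rho(n-r)$, then (5.1) holds with $\beta=2$ for a nonempty open set of triples.*

**Remark.** The approximate solver of [14, Algorithm 4.1] returns $d^G$ whenever $d^G$ is feasible. Theorems 4.1 and 5.1 therefore hold for it as well. Theorem 3.1 uses the continuity of the exact step and is not claimed for that solver.

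## 6 Conclusion

With exact steps, the order $2\gamma$ of the Zhang–Wang method is attained along whole runs on an open set of systems satisfying the error bound precisely when $2\le m\le2n-2$. With at least $2n-1$ equations, an arbitrarily small reformulation removes all such runs.

Theorem 4.2 settles the question in terms of $m$ and $n$. For a prescribed rank $2\le r<\min\{m,n\}$ outside Assumption 3.1, with $m\le2n-2$, we have not determined whether runs of exact order $2\gamma$ can persist.

## References

1. Adams JF, Lax PD, Phillips RS (1965) On matrices whose real linear combinations are nonsingular. Proc. Amer. Math. Soc. 16:318–322
2. Behling R, Iusem A (2013) The effect of calmness on the solution set of systems of nonlinear equations. Math. Program. 137:155–165
3. Fan JY (2006) Convergence rate of the trust region method for nonlinear equations under local error bound condition. Comput. Optim. Appl. 34:215–227
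4. Fan JY, Pan JY (2011) An improved trust region algorithm for nonlinear equations. Comput. Optim. Appl. 48:59–70
5. Griewank A (1980) Analysis and modification of Newton's method at singularities. PhD thesis, Australian National University
6. Irwin MC (1970) On the stable manifold theorem. Bull. London Math. Soc. 2:196–198
7. Izmailov AF, Kurennoy AS, Solodov MV (2018) Critical solutions of nonlinear equations: local attraction for Newton-type methods. Math. Program. 167:355–379
8. Rebjock Q, Boumal N (2023) Fast convergence of trust-regions for non-isolated minima via analysis of CG on indefinite matrices. arXiv:2311.07404
9. Whitney H (1936) Differentiable manifolds. Ann. of Math. 37:645–680
10. Whitney H (1944) The singularities of a smooth $n$-manifold in $(2n-1)$-space. Ann. of Math. 45:247–293
11. Xu XB, Li C (2007) Convergence of Newton's method for systems of equations with constant rank derivatives. J. Comput. Math. 25:705–718
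12. Yamashita N, Fukushima M (2001) On the rate of convergence of the Levenberg–Marquardt method. Computing (Suppl.) 15:239–249
13. Zeng Z (2021) A Newton's iteration converges quadratically to nonisolated solutions too. arXiv:2101.09180
14. Zhang JL, Wang Y (2003) A new trust region method for nonlinear equations. Math. Meth. Oper. Res. 58:283–298
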